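\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\lo}{\mathrm{o}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\idef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{Renewal-Reward Processes with Exactly Linear Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance curve of a renewal-reward process is commonly approximated by a straight line. We ask when the line is exact, for ordinary processes whose rewards $X,Y$ have finite variances and non-zero means and are independent of the period lengths. Poisson renewals are not the only possibility. In particular, there is a continuum of non-Poisson ordinary renewal processes with $\Var N(t)=t$ for every $t\ge0$.

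The answer depends on $\kappa=\E XY/(\E X\,\E Y)$. If $\kappa\le0$, only exponential periods give the compound Poisson covariance $t\,\E XY$. If $\kappa>0$, at most one period distribution with a given finite mean does so. All means slightly above one occur, and means below one occur if and only if $\kappa<2$. We also give conditions under which a general covariance curve determines the period distribution.
\end{abstract}

\section{Introduction}

Renewal-reward models are often summarized by their first two moments as functions of time. Think of an insurer who starts observing just after a storm and records two kinds of loss at each later storm. If storms form a Poisson process, the covariance of the two accumulated losses is proportional to the elapsed time. It is tempting to read exact proportionality as evidence for Poisson storms. This paper examines whether that reading is justified.

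Let $T_1,T_2,\ldots$ be i.i.d.\ and strictly positive, with distribution function $F$ and mean $\mu\le\infty$. Put $S_n\idef T_1+\cdots+T_n$ and $N(t)\idef\min\{n:S_n>t\}$. Given i.i.d.\ rewards $[X_n,Y_n]$, the \emph{ordinary} renewal-reward process is
\[
[R_x(t),\,R_y(t)]\idef\sum_{n=1}^{N(t)-1}[X_n,\,Y_n]\,.
\]
Building on Smith \cite{smith} and on Brown and Solomon \cite{bs}, Patch, Nazarathy and Taimre \cite{pnt} proved that, for spread out $F$ and under moment conditions,
\begin{equation}\label{eq:pnt}
\Cov\big(R_x(t),R_y(t)\big)=c_{x,y}\,t+d_{x,y}+\lo(1)
\end{equation}
with explicit constants. Our question is when the $\lo(1)$ term is identically zero. \emph{We assume throughout that the rewards are independent of the $T_n$ and have finite variances and non-zero means.} Unit rewards give the variance curve of $N(\cdot)$.

Earlier work suggests that $F$ should be exponential. A linear mean curve forces this. So does a linear variance curve for the \emph{stationary} renewal process, since that curve equals $\mu^{-1}\int_0^t(2\,\E N(s)-1-2s/\mu)\,\di s$ (see \cite{cox}). So does a constant mean residual life, as shown by \c{C}inlar and Jagers \cite{cj} and extended by Gupta and Gupta \cite{gg}. A conjecture of Daley, discussed in \cite{hknt}, seeks a similar characterization of the M/M/1 queue by the variance curve of its output. Non-Poisson point processes with Poisson second moments do exist \cite{bsil}, but we know of no earlier example of a non-Poisson ordinary renewal process with the Poisson variance curve.

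Our main contribution is to construct such processes and to show that those with finite mean are classified by that mean. In the ordinary case the covariance is a quadratic functional of the renewal function. Recovering the renewal function means solving a Volterra equation whose leading coefficient can vanish, and there the solution can branch or jump. Most of the work lies in showing that the new solutions exist for all time and come from probability distributions.

Section~\ref{sec:main} states the results, Section~\ref{sec:num} gives an example that can be checked by hand, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:out} lists what is left open.

\section{Main Results}\label{sec:main}

We begin with unit rewards.

\begin{theorem}\label{thm1}
There is $\eta>0$ such that, for each $\mu\in(1-\eta,\,8/7]$, exactly one $F$ with mean $\mu$ satisfies
\[
\Var N(t)=t\quad\text{for all }t\ge0\,.
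\]
For $1\le\mu\le8/7$ its hazard rate is continuous and lies in $[2/3,1]$. It is exponential only for $\mu=1$.
\end{theorem}

For general rewards let $H(t)\idef\E N(t)-1=\sum_{n\ge1}F^{(n)}(t)$, which determines $F$. Write $(G_1\star G_2)(t)\idef\int_{[0,t]}G_1(t-s)\,\di G_2(s)$, and reserve $*$ for the usual convolution of functions and measures on $[0,\infty)$. The second factorial moment of $N(t)-1$ is $2\sum_n(n-1)F^{(n)}(t)=2(H\star H)(t)$. Conditioning on $N(t)$ gives $\Cov(R_x(t),R_y(t))=\E X_1\,\E Y_1\,Q_\kappa H(t)$, where
\[
Q_\kappa H\idef\kappa H+2\,H\star H-H^2\quad\text{and}\quad\kappa\idef\frac{\E X_1Y_1}{\E X_1\,\E Y_1}\,.
\]
Every real $\kappa$ is possible, and variances correspond to $\kappa\ge1$. We call $F$ \emph{$\kappa$-linear} if $Q_\kappa H(t)=\kappa t$ for all $t\ge0$. This says that the covariance is $t\,\E X_1Y_1$, as it is for Poisson renewals of unit rate.

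\begin{theorem}\label{thm2}
\begin{enumerate}
\item[(i)] For $\kappa<0$, the only $\kappa$-linear distribution is the exponential with mean one.
\item[(ii)] The $0$-linear distributions are the exponential distributions. Equivalently, if the number of renewals in $(0,t]$ has variance equal to its mean for all $t$, then the renewals are Poisson.
\item[(iii)] For $\kappa>0$ and $0<\mu<\infty$ there is at most one $\kappa$-linear distribution with mean $\mu$. It is exponential if $\mu=1$, has a continuous density if $\mu>1$, and has an atom if $\mu<1$. For $\mu\ne1$ it exists if and only if $\kappa\le\kappa^*(\mu)$, where the threshold satisfies
\begin{align*}
0<\kappa^*(\mu)<\infty&\quad\text{for }\mu>1\,,&\lim_{\mu\downarrow1}\kappa^*(\mu)&=\infty\,,\\
0\le\kappa^*(\mu)<2&\quad\text{for }\mu<1\,,&\lim_{\mu\uparrow1}\kappa^*(\mu)&=2\,.
\end{align*}
\end{enumerate}
\end{theorem}

Parts (i) and (ii) need no moment or smoothness condition on $F$. For a single reward, $\kappa<2$ means that its standard deviation is less than its absolute mean. The uniqueness in (iii) comes from a result about arbitrary curves.

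\begin{theorem}\label{thm3}
Let $F_1,F_2$ have renewal functions satisfying $Q_\kappa H_1=Q_\kappa H_2$.
\begin{enumerate}
\item[(i)] If $\kappa<0$, then $F_1=F_2$.
\item[(ii)] If $\kappa>0$ and $F_1$ has a continuous density with $f(0)=0$ and $f>0$ on $(0,\infty)$, then $F_1=F_2$.
\item[(iii)] If $\kappa>0$ and, near the origin, $F_1$ has a density of bounded variation with $f(0+)>0$, then $H_1\ge H_2$ everywhere or $H_1\le H_2$ everywhere. If in addition $F_1,F_2$ have finite variances and equal means, then $F_1=F_2$.
\end{enumerate}
\end{theorem}

Thus the variance curve of $N(\cdot)$ identifies every gamma distribution with shape greater than one, among all distributions on $(0,\infty)$, but does not identify the exponential.

Three remarks explain the scope. (a) For $\kappa\ne0$, every exactly affine covariance curve with non-zero slope is covered by Theorem~\ref{thm2} after a change of time unit. Indeed $|Q_\kappa H-\kappa H|\le H^2$, so the intercept is zero and the slope of $Q_\kappa H$ has the sign of $\kappa$. (b) The results concern one entry of the covariance matrix. If $X_1$ and $Y_1$ are not proportional, the variance of $R_x/\E X_1-R_y/\E Y_1$ is a positive multiple of $H$, so for a known reward distribution the whole matrix determines $F$. (c) Without our standing assumption, linearity says little about $F$. If $\mu<\infty$ and $F$ has a positive density $f$, the rewards $X_n=\pm\{(1-F(T_n))/f(T_n)\}^{1/2}$ with independent fair signs give $\Var R_x(t)=t$.

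\section{Numerical Illustration}\label{sec:num}

One of the distributions with $\Var N(t)=t$ (the case $\eps=1/8$ in the proof of Lemma~\ref{lem:smooth}) has $H(t)=t$ on $[0,1/2]$. On $(1/2,1]$ it is described by a parameter $\xi\ge8$:
\[
t=\frac12+\frac{(1+\xi)\,e^{8-\xi}}{18}\,,\qquad H(t)=t-\frac{e^{8-\xi}}{18}\,,\qquad 2(H\star H)(t)=t^2-\frac{(2\xi+1)\,e^{16-2\xi}}{324}\,.
\]
Some values follow.
\[
\begin{array}{l|ccccc}
\xi&\infty&12&10&9&8\\\hline
t&0.5000&0.5132&0.5827&0.7044&1.0000\\
H(t)&0.5000&0.5122&0.5752&0.6839&0.9444\\
H'(t)=1-1/\xi&1.0000&0.9167&0.9000&0.8889&0.8750\\
2(H\star H)(t)&0.2500&0.2634&0.3384&0.4882&0.9475
\end{array}
\]
At $t=1$ the expected number of renewals is $17/18$, and yet
\[
\Var N(1)=\frac{17}{18}+\frac{307}{324}-\Big(\frac{17}{18}\Big)^2=1\,.
\]
The renewal density leaves the value one continuously but very steeply: $1-H'(1/2+s)\sim1/\log(1/s)$ as $s\downarrow0$. This branch is therefore invisible to power series in $t$.

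\section{Proof of Main Results}\label{sec:proofs}

We first compare two solutions of the same equation.

\begin{lemma}\label{lem:comp}
Let $H_1,H_2$ be non-decreasing, right-continuous and zero at the origin, with $Q_\kappa H_1=Q_\kappa H_2$. Put $\Delta\idef H_1-H_2$ and $W\idef H_1+H_2$. Then
\begin{equation}\label{eq:diff}
(W-\kappa)\,\Delta=2\,\Delta\star W\,.
\end{equation}
If $\tau\idef\inf\{t:\Delta(t)\ne0\}$ is finite, then $W(\tau)=\kappa$. If $\Delta\ge0$ on $[0,t_0]$ and $W(t_0)>\kappa$, then $\Delta\ge0$ everywhere.
\end{lemma}
{\bf Proof.} Subtraction gives \eqref{eq:diff}. If $W(\tau)\ne\kappa$, then $|W-\kappa|\ge c>0$ on $[\tau,\tau+\eta]$ for all small $\eta$. Taking suprema over this interval gives $c\sup|\Delta|\le2W(\eta)\sup|\Delta|$. Since $W(0+)=0$, this contradicts the definition of $\tau$. For the last claim, the negative part satisfies $(W-\kappa)\Delta^-\le2\Delta^-\star W$ on $[t_0,\infty)$, and the same argument applies at $\inf\{t:\Delta(t)<0\}$. \halmos

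\noindent{\bf Proof of Theorem~\ref{thm3}.} Suppose $\Delta\not\equiv0$. Then $W(\tau)=\kappa$, which is impossible in (i). In (ii) and (iii) it gives $\tau>0$, and $W=2H_1$ on $[0,\tau)$.

In (ii), $W(s)=\lo(s)$ as $s\downarrow0$, while $W(\tau+s)-\kappa\ge F_1(\tau+s)-F_1(\tau)\ge cs$ for some $c>0$. By \eqref{eq:diff} and right-continuity, $\sup|\Delta|\le\frac12\sup|\Delta|$ on $[\tau,\tau+\eta]$ for small $\eta$, a contradiction.

In (iii), $W$ has near the origin the density $w=2(f+f\star H_1)$, which we take right-continuous. Choose $\eta<\tau$ so that the variation of $w$ on $(0,\eta]$ is at most $w(0)/2$. Put $\Phi(t)\idef\int_0^t\Delta$ and $\Phi^*(t)\idef\max_{[0,t]}|\Phi|$. Integration by parts in \eqref{eq:diff} gives
\[
\big|(W-\kappa)\Delta-2w(0)\Phi\big|\le w(0)\,\Phi^*\quad\text{on }[\tau,\tau+\eta]\,.
\]
Here $W\ge\kappa$, so $\Delta>0$ and $W>\kappa$ wherever $\Phi>\Phi^*/2$. There are points $t_1>\tau$, arbitrarily close to $\tau$, with $|\Phi(t_1)|=\Phi^*(t_1)>0$. If $\Phi(t_1)>0$, then $\Phi$ increases and stays equal to $\Phi^*$, so $\Delta>0$ on $[t_1,\tau+\eta]$. The negative case is symmetric. Letting $t_1\downarrow\tau$ shows that $\Delta$ has one sign on $[0,\tau+\eta]$, and hence everywhere by Lemma~\ref{lem:comp}.

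Say $\Delta\ge0$, and suppose the variances are finite and both means are $\mu$. Then each $H_i(t)-t/\mu$ is bounded \cite{lorden}, so $\Delta$ is bounded and $|W(t)-2t/\mu|\le c$. With $\Lambda(s)\idef\int_0^\infty e^{-st}\Delta(t)\,\di t>0$, transforming \eqref{eq:diff} yields
\[
-\frac2\mu\,\Lambda'(s)+c\,\Lambda(s)\ge2\Big(\frac2{\mu s}-c\Big)\Lambda(s)\,.
\]
Thus $-\Lambda'/\Lambda\ge2/s-3c\mu/2$, so $\liminf_{s\downarrow0}s^2\Lambda(s)>0$. This contradicts the boundedness of $\Delta$. \halmos

\noindent{\bf Proof of Theorem~\ref{thm2}(i) and (ii).} The function $H(t)=bt$ has $Q_\kappa H(t)=\kappa bt$, so (i) follows from Theorem~\ref{thm3}(i). For (ii) we use an extremal argument of the kind familiar from the Choquet--Deny theorem.

Let $G\not\equiv0$ be non-decreasing and right-continuous, with $G(0)=0$ and $G^2=2G\star G$. From $G(t/2)^2\le(G\star G)(t)\le G(t)^2-(G(t)-G(t/2))^2$ we get
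\begin{equation}\label{eq:double}
(1-2^{-1/2})\,G(t)\le G(t/2)\le2^{-1/2}\,G(t)\,.
\end{equation}
So the support of $\di G$ contains arbitrarily small positive numbers. It is closed under addition, because $\di(G^2)=2\,\di G*\di G$, and is therefore $[0,\infty)$. We also have a \emph{touching property}: if $b>0$ and $G(s)-bs$ has one sign on $[0,t]$ and vanishes at $t$, then it vanishes on $[0,t]$. This is \eqref{eq:diff} at $t$, with $\di W\ge b\,\di s$.

Now let $F$ be $0$-linear, fix $q>1$, and put $c\idef\sup_{t>0}H(qt)/H(t)$, which is finite by \eqref{eq:double}. Take $t_n$ approaching the supremum and set $H_n(t)\idef H(t_nt)/H(t_n)$. By \eqref{eq:double} and Helly's theorem, a subsequence converges vaguely to some $G\not\equiv0$ with $G(0+)=0$. Convolution on $[0,\infty)$ respects vague convergence, so $G^2=2G\star G$.

Apply \eqref{eq:diff} at time one to the solutions $cH_n(t)$ and $H_n(qt)$. Their difference $\Delta_n$ is non-negative and $\Delta_n(1)\to0$, so $(\Delta_n\star H_n)(1)\to0$. If $cG(t)>G(qt)$ at some $t\in(0,1)$, right-continuity and monotonicity would keep $\Delta_n$ above a positive constant on a fixed subinterval of $(0,1)$ for large $n$. This is impossible, as $\di G$ has full support. Hence $G(qt)=cG(t)$ on $(0,1)$.

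If $c>q$, then $G(t)/t\to0$ as $t\downarrow0$, so this upper semicontinuous function attains a positive maximum on $(0,1]$. The touching property makes it constant near zero, a contradiction. So $c\le q$ for every $q>1$, which says that $H(t)/t$ is non-increasing. The touching property with $b=H(t)/t$ now shows that $H$ is linear. \halmos

From here on $\kappa>0$. Put $h\idef\kappa/2$, $\delta(t)\idef H(t)-t$ and $y\idef H-h$. The equation $Q_\kappa H(t)=\kappa t$ becomes
\begin{equation}\label{eq:main}
y(t)^2=(t-h)^2+4\int_0^t\delta(s)\,\di s+2(\delta\star\delta)(t)\,.
\end{equation}
We define two families of solutions. In both, $\delta=0$ on some interval $[0,\tau)$ and $\di\delta=A+u\,\di t$, where the measure $A$ consists of masses $J_n$ at the points $n\tau$. On $[\tau,2\tau)$ they are as follows.
\begin{itemize}
\item \emph{Smooth solutions}, with parameter $\eps>0$. Here $\tau=h$, $J_1=0$ and $u=-z$, where
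\begin{equation}\label{eq:z}
\psi(z(t))=\psi(\eps)\,(t-h)/h\,,\qquad\psi(z)\idef(1+1/z)\,e^{-1/z}\,.
\end{equation}
The function $\psi$ is increasing and $\psi(0+)=0$.
\item \emph{Jump solutions}, with parameter $\tau\in(0,h)$. Here $J_1=2(h-\tau)$, and $u>0$ decreases from $u(\tau)=2$ according to
\begin{equation}\label{eq:u}
t-h=J_1\,e^{1/u-1/2}\,(1/u-1)\,.
\end{equation}
\end{itemize}
Both are continued over the intervals $[n\tau,(n+1)\tau)$, $n\ge2$, for as long as $y$ stays positive, by
\begin{align}
\bar y_nJ_n&=\sum_{i=1}^{n-1}J_iJ_{n-i}\,,\qquad\bar y_n\idef\tfrac12\big(y(n\tau-)+y(n\tau)\big)\,,\label{eq:J}\\
y\,u&=\delta+u*u+2\,u*A\,.\label{eq:ac}
\end{align}
These are the atomic and absolutely continuous parts of the differential of \eqref{eq:main}. The convolutions involve only earlier intervals. So \eqref{eq:J} fixes $y(n\tau)>0$, and \eqref{eq:ac} is then an ordinary differential equation for $\delta$. By induction $u$ is right-continuous and locally of bounded variation. For smooth solutions, $A=0$ and $u$ is absolutely continuous.

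\begin{lemma}\label{lem:class}
Both families solve \eqref{eq:main}. The renewal function of any non-exponential $\kappa$-linear distribution belongs to one of them.
\end{lemma}
{\bf Proof.} Compare such an $H$ with the solution $t$. Lemma~\ref{lem:comp} gives $H(\tau)+\tau=2h$. As $H(\tau)\ge\tau$, we have $0<\tau\le h$, $y(\tau)=h-\tau$ and $\delta(\tau)=2(h-\tau)$.

On $[\tau,2\tau)$ we have $\delta\star\delta=0$ and $y\ge0$, so $y$ is continuous there. It is positive for $t>\tau$. Otherwise $\tau=h$ and $y=0$ on some $[h,h+s]$, and \eqref{eq:main} reads $0=s^2-2s^2$. We may therefore differentiate \eqref{eq:main} twice on $(\tau,2\tau)$, obtaining $yu=\delta$ and $yu'=-u^2$ for $u=\delta'$. The first equation shows that $\delta$ has no zero in this interval, since it is not identically zero there. Hence $(1/u)'=1/y=(\log|\delta|)'$, and for some $\theta\ne0$,
\[
\delta=\theta e^{1/u}\,,\qquad t-h=y-\delta=\theta e^{1/u}(1/u-1)\,.
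\]
If $\tau=h$, then $\delta(h+)=0$ forces $1/u\to-\infty$, which gives \eqref{eq:z}. If $\tau<h$, then $u(\tau+)=2$, which gives \eqref{eq:u}. These steps are reversible. From $2\tau$ on, \eqref{eq:main} with $y>0$ is equivalent to \eqref{eq:J} and \eqref{eq:ac}, interval by interval. \halmos

\begin{lemma}\label{lem:uniq}
For $\mu<\infty$ there is at most one $\kappa$-linear $F$ with mean $\mu$. Smooth solutions have $\mu>1$ and give a continuous density. Jump solutions have $\mu<1$, give an atom, and can be renewal functions only if $\kappa<2$. For each finite $\mu$ there is $\kappa^*(\mu)\in[0,\infty]$ such that $F$ exists exactly when $\kappa\le\kappa^*(\mu)$.
\end{lemma}
{\bf Proof.} We first show that $F$ has finite variance. Note that $\Var N(t)=\kappa t+(1-\kappa)H(t)=\mathrm O(t)$. Let $b_n\le2\mu n$ be a median of $S_n$. Then $n$ is a median of $N(b_n)-1$, so $(N(b_n)-1-n)/\sqrt n$ is tight. When $|N(b_n)-1-n|<k\le n$, both $b_n$ and $S_n$ lie in $[S_{n-k},S_{n+k}]$, whose mean length is $2k\mu$. So $(S_n-b_n)/\sqrt n$ is tight. Consequently $|\E e^{\mathrm i\xi T_1/\sqrt n}|^{2n}\ge1/2$ for some $\xi>0$ and all $n$, whence $n\,\E[1-\cos(\xi(T_1-T_2)/\sqrt n)]\le\log2$. Fatou's lemma gives $\Var T_1<\infty$.

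Since $F$ is exponential near the origin, Theorem~\ref{thm3}(iii) gives uniqueness. It also shows that $\delta$ keeps the sign it has on $(\tau,2\tau)$. As $H(t)/t\to1/\mu$, and $\mu=1$ is excluded by uniqueness, the claims about $\mu$ follow.

For a smooth solution $H'$ is continuous, and so is the density $H'-H'\star F$. For a jump solution $F$ has mass $J_1$ at $\tau$ and mass $J_2-J_1^2=J_1^2(1/\bar y_2-1)$ at $2\tau$. Since $\bar y_2>y(\tau)+\tau=h$, this requires $h<1$.

Finally, if $H$ solves the equation for $\kappa$, then $rH(t/r)$ solves it for $r\kappa$. For $r<1$ this is R\'enyi's operation of keeping each renewal with probability $r$ and rescaling time, which preserves both the renewal property and $\mu$. So the admissible $\kappa$, if any, form an interval with left endpoint zero. By uniqueness, their renewal functions are $\kappa H_\mu(t/\kappa)$ for a single function $H_\mu$. The Laplace--Stieltjes transform of $F$ is then $\kappa\widehat H_\mu(\kappa s)/(1+\kappa\widehat H_\mu(\kappa s))$. This is continuous in $\kappa$, tends to one as $s\downarrow0$, and tends to zero as $s\to\infty$. By the continuity theorem, a finite right endpoint is admissible. \halmos

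To prove existence we must recognize renewal functions. The equation in the next proof is, for non-increasing $w$, Kingman's equation for $p$-functions \cite{kingman}.

\begin{lemma}\label{lem:haz}
Let $w$ be right-continuous and of bounded variation, with $w(0)=0$ and $\rho\idef\int e^{bt}\,|\di w(t)|<1$. Suppose that $b=2$, or that $b=1$ and $w$ is non-increasing. Then $1+w$ is the renewal density of a distribution with hazard rate in $[1-\rho,1+\rho]$. In the second case the hazard rate is at most one.
\end{lemma}
{\bf Proof.} The tail $p$ of the required distribution is the solution of $p+p*(1+w)=1$, that is,
\begin{equation}\label{eq:p}
p'=-p-p\star w\,,\qquad p(0)=1\,.
\end{equation}
Put $q(t)\idef e^{bt}p(t)$. In the first case $q'(t)\ge q(t)-\rho\max_{[0,t]}|q|$ almost everywhere. In the second, $q'(t)=\int_{[0,t]}q(t-s)e^s\,|\di w(s)|$. Either way $q$, which starts at one, is non-decreasing. Thus $0<p(t-s)\le e^{bs}p(t)$ and $|p\star w|\le\rho p$, and \eqref{eq:p} gives the bounds on $-p'/p$. \halmos

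\begin{lemma}\label{lem:smooth}
For $\mu>1$ we have $0<\kappa^*(\mu)<\infty$, and $\kappa^*(\mu)\to\infty$ as $\mu\downarrow1$. For $\mu\in[1,8/7]$ there is a $1$-linear distribution with mean $\mu$ and hazard rate in $[2/3,1]$.
\end{lemma}
{\bf Proof.} Consider the smooth solutions with $\eps\in[0,1)$, where $\eps=0$ means $z\equiv0$. By \eqref{eq:z} and \eqref{eq:ac}, $z=-u$ depends continuously on $\eps$, uniformly on compact intervals of existence. Put $g\idef z'$. Differentiating \eqref{eq:ac} gives, for $t>h$,
\begin{equation}\label{eq:g}
y(t)\,g(t)=z(t)^2-(z*g)(t)=\iint_{\max(r,s)\le t<r+s}g(r)\,g(s)\,\di r\,\di s\,.
\end{equation}
For $\eps>0$, $g$ is continuous for $t>h$ and positive on $(h,2h)$, and by \eqref{eq:g} it has no first zero. While $z\le1$, the function $y$ is non-decreasing and the solution continues. Call $\eps$ \emph{good} if the solution is global and $z(\infty)<1$.

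Fix $\ell\ge2h$ and $\beta>0$, and define $G(t)\idef\int_\ell^te^{\beta s}g(s)\,\di s$,
\[
\alpha_0\idef\iint_{[0,\ell]^2}\big(e^{\beta(r+s)}-e^{\beta\ell}\big)^+g(r)g(s)\,\di r\,\di s\,,\qquad
\alpha_1\idef\int_0^\ell(e^{\beta r}-1)\,g(r)\,\di r\,.
\]
Multiply \eqref{eq:g} by $\beta e^{\beta t}$, integrate from $\ell$, and split according to whether none, one or both of $r,s$ exceed $\ell$. While $z\le1$, this gives $\beta y(\ell)G\le\alpha_0+2\alpha_1G+G^2$. Suppose some $\gamma>0$ satisfies
\begin{equation}\label{eq:trap}
z(\ell)+\gamma<1\quad\text{and}\quad\beta\,y(\ell)\,\gamma>\alpha_0+2\alpha_1\gamma+\gamma^2\,.
\end{equation}
Then the continuous function $G$ never reaches $\gamma$. So $\eps$ is good, and $z(\infty)-z(t)\le\gamma e^{-\beta t}$ for $t\ge\ell$.

Conversely, let $\eps$ be good, take $\beta=1/\ell$ and let $\ell\to\infty$. Then $\beta y(\ell)\to1-z(\infty)$, and $\alpha_0,\alpha_1\to0$ by dominated convergence. So \eqref{eq:trap} eventually holds with $\gamma=(1-z(\infty))/2$. As \eqref{eq:trap} is an open condition on $\eps$, the good set is open in $[0,1)$, $z(\infty)$ is continuous on it, and each good $g$ has an exponential moment.

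Let $[0,\eps_*)$ be the component of zero in the good set. If $z(\infty)$ stayed below a constant less than one on it, then $\eps_*<1$, and $\eps_*$ would be good by continuous dependence. Hence $z(\infty)$ takes every value in $[0,1)$.

Given $\mu>1$, choose a good $\eps$ with $1-z(\infty)=1/\mu$. Since $\int e^{rt}g(t)\,\di t\to z(\infty)<1$ as $r\downarrow0$, Lemma~\ref{lem:haz} shows that $rH(t/r)$ is a renewal function for small $r$. So $\kappa^*(\mu)>0$. Rescaling changes $h$ but not $\eps$. If the rescaled solution is a renewal function and $h>1$, then \eqref{eq:p} and $p'\le0$ give
\[
e^{-h}\ge p(h+1)\ge(p*g)(h+1)\ge e^{-1}z(h+1)\,.
\]
By \eqref{eq:z}, $z(h+1)\sim1/\log h$ as $h\to\infty$. So $\kappa^*(\mu)<\infty$.

Now fix $h$ and take $\ell=2h$, $\beta=1$. From $yu=\delta$ we get $y(2h)=h/(1+\eps)$, and so $\int_h^{2h}(t-h)g(t)\,\di t=h\eps^2/(1+\eps)$. By convexity of the exponential,
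\[
\Gamma\idef\int_h^{2h}e^tg(t)\,\di t\le e^h\eps\,\big(1+(e^h-1)\eps\big)\,,\qquad\text{while}\quad\alpha_0=\Gamma^2-e^{2h}\eps^2\,,\quad\alpha_1=\Gamma-\eps\,.
\]
For all $\eps$ up to some $\eps_0>0$, \eqref{eq:trap} holds with $\gamma=\min(h,1)/2$, and Lemma~\ref{lem:haz} applies with $\rho\le\Gamma+\gamma<1$. Since $z(\infty)\ge\eps$, the means obtained cover $[1,1/(1-\eps_0)]$. As $h$ is arbitrary, $\kappa^*(\mu)\to\infty$ as $\mu\downarrow1$.

For $h=1/2$ and $\eps\le1/8$ we have $y(1)\ge4/9$, $\Gamma<0.223$, $\alpha_0<0.008$ and $\alpha_1<0.1$. So \eqref{eq:trap} holds with $\gamma=0.1$, and $\rho<1/3$. The means cover $[1,8/7]$. \halmos

\begin{lemma}\label{lem:jump}
If $0<\kappa<2$, every $\mu<1$ close enough to one is the mean of a $\kappa$-linear distribution.
\end{lemma}
{\bf Proof.} Fix $h<1$ and consider the jump solutions with $\tau\ge h/2$. In this proof $\lo(1)$ refers to $\tau\uparrow h$ and is uniform in $t$ and $n$. The right sides of \eqref{eq:J} and \eqref{eq:ac} stay positive, so the solution is global, with $J_n>0$ and $u\ge0$. In particular $y>h$ on $[2\tau,\infty)$, and $\bar y_n\ge\max\{h,(n-1)\tau\}$ for $n\ge2$.

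Put $\omega\idef1/h-1>0$ and $r_0\idef2/\omega$, and fix $\beta\ge2$ with $e^{\beta h/2}\ge4r_0/h$. For a measure $\nu$ let $\|\nu\|_t\idef\int_{[0,t]}e^{\beta s}|\nu|(\di s)$ and $\|\nu\|\idef\|\nu\|_\infty$, treating functions as densities. These are submultiplicative under convolution.

\smallskip\noindent\emph{Decay.} Write $u=u_0+v$, where $u_0\idef u-u(2\tau-)$ on $[\tau,2\tau)$ and $u_0\idef0$ elsewhere. By \eqref{eq:u}, $0\le u_0\le2$, $\|\di u_0\|\le4e^{2\beta h}$, and $\|u_0\|+u(2\tau-)=\lo(1)$. We claim that
\begin{equation}\label{eq:small}
\|A\|+\|\di v\|=\lo(1)\,.
\end{equation}
We use the following observation. Let $m$ be non-decreasing and right-continuous with $m(0)=0$, and suppose $m(t)\le\eta+m(t-)^2/h$ whenever $m(t-)\le1$, where $0<\eta<h/4$. Then $m<2\eta$, as one sees by considering the first time that $m\ge2\eta$.

By \eqref{eq:J}, $\|A\|_t\le J_1e^{\beta h}+\|A\|_{t-}^2/h$, so $\|A\|=\lo(1)$. Next, differentiating \eqref{eq:ac} gives, on $[2\tau,\infty)$,
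\[
y\,\di v=\big(1-u(t-)\big)A+2\,\di u*A-B(u,u)\,\di t\,,
\]
where $B(\phi,\chi)\idef\phi\chi-\phi\star\chi=\iint_{\max(r,s)\le t<r+s}\di\phi(r)\,\di\chi(s)$. The first expression for $B$ gives $\|B(u_0,\chi)\|_t\le2\|u_0\|\,\|\di\chi\|_{t-}$, and the second gives $\|B(v,v)\|_t\le\|\di v\|_{t-}^2$. Since $B(u,u)=B(u_0,u_0+2v)+B(v,v)$,
\[
\|\di v\|_t\le\lo(1)\big(1+\|\di v\|_{t-}\big)+\|\di v\|_{t-}^2/h\,,
\]
and \eqref{eq:small} follows.

\smallskip\noindent\emph{The density.} Let $\I$ be the unit mass at zero. Define $P$ and $\pi$, both of norm $\lo(1)$, by the convolution inverses $\I-P=(\I+A)^{-1}$ and $\I-\pi=(\I+A+u_0\,\di t)^{-1}$. Then $\pi-P$ has density
\[
k=u_0*(\I-P)*(\I-\pi)\ge-\lo(1)\,e^{-\beta t}\,,
\]
because $u_0\ge0$ and $e^{\beta t}u_0(t)$ is uniformly bounded. Moreover
\[
(\I-\pi)*(\I+\di H)=\I+(1+w)\,\di t\,,\qquad w(0)=0\,,\quad\di w=\di v-\pi-\pi*\di v\,.
\]
By Lemma~\ref{lem:haz} with $\rho\le1/2$, the inverse of $\I+(1+w)\,\di t$ is $\I-f_1\,\di t$, where $f_1$ is a probability density. Its tail $p$ satisfies $p/2\le f_1\le3p/2$, and $e^{2t}p(t)$ is non-decreasing. Define a signed measure $\di F$ of total mass one by $\I-\di F=(\I-\pi)*(\I-f_1\,\di t)$. Then $(\I-\di F)*(\I+\di H)=\I$, and
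\[
\di F=P+(k+f_1-\pi*f_1)\,\di t\,.
\]
This density is at least $(1/2-\lo(1))\,p>0$. So $H$ is a renewal function provided $P\ge0$.

\smallskip\noindent\emph{The atoms.} Put $j_n\idef J_n/J_1^n$ and $j(x)\idef\sum_{n\ge1}j_nx^n$. The mass of $P$ at $n\tau$ is $J_1^n$ times the $n$-th coefficient of $j/(1+j)$. The $j_n$ also satisfy \eqref{eq:J}, so $j_n\le\tau^{1-n}$ by induction. From \eqref{eq:small} and the identity $\int_0^tv=v(\infty)t-\int s\,\di v(s)+\int(s-t)^+\,\di v(s)$, we get for $n\ge2$
\[
\bar y_n=a\,(n-1)+d+e_n\,,\qquad a=(1+v(\infty))\tau=h+\lo(1)\,,\quad d=\lo(1)\,,\quad|e_n|\le\lo(1)\,e^{-\beta n\tau}\,.
\]
Give power series the norm $\sum_n|\phi_n|r_0^n$. By the choice of $\beta$, the series $E(x)\idef\sum_{n\ge2}e_nj_nx^{n-2}$ has norm $\lo(1)$. Equation \eqref{eq:J} reads $a(xj'-j)+d(j-x)+x^2E=j^2$. In terms of $K\idef x/j$ this is
\[
K(x)=1-\frac xa+\frac1a\int_0^x\Big(d\,\frac{K(1-K)}{\xi}+E\,K^2\Big)\,\di\xi\,.
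\]
For $\tau$ near $h$, the right side is a contraction of the set of series with constant term one that lie within distance one of $1-x/a$. The equation has only one formal solution, as it expresses $(an+d)K_n$ through earlier coefficients. Hence $K=1-x/h-\phi$, where $\phi(0)=0$ and $\phi$ has norm $\lo(1)$. Therefore
\[
\frac j{1+j}=\frac x{1-\omega x-\phi(x)}=x\sum_{n\ge0}q_nx^n\,,\qquad q_0=1\,,\quad q_n=\omega q_{n-1}+\sum_{i=1}^n\phi_iq_{n-i}\,.
\]
Once the norm of $\phi$ is at most one, induction gives $q_n\ge\omega q_{n-1}/2>0$. Indeed, the inductive hypothesis implies $q_{n-i}\le r_0^{i-1}q_{n-1}$, so the last sum has modulus at most $q_{n-1}/r_0=\omega q_{n-1}/2$. Thus $P\ge0$.

\smallskip\noindent\emph{The mean.} We have $1/\mu=1+v(\infty)$, which tends to one by \eqref{eq:small} and exceeds one by Lemma~\ref{lem:uniq}. Measuring time in units of $\tau$ in \eqref{eq:u}--\eqref{eq:ac} shows that each $u(n\tau)$ is continuous in $\tau$. Also $|v(\infty)-u(n\tau)|\le e^{-\beta n\tau}$ for $n\ge2$ and $\tau$ near $h$. So $\mu$ is continuous in $\tau$ there, and its values cover an interval $(1-\eta,1)$. \halmos

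\noindent{\bf Proof of Theorem~\ref{thm2}(iii) and Theorem~\ref{thm1}.} Lemmas~\ref{lem:class} and~\ref{lem:uniq} give uniqueness, the form of $F$, and the threshold. They also give $\kappa^*(\mu)<2$ for $\mu<1$, since $\kappa=2$ is not admissible. Lemmas~\ref{lem:smooth} and~\ref{lem:jump} give the other properties of $\kappa^*$. Taking $\kappa=1$ in the same lemmas proves Theorem~\ref{thm1}. \halmos

\section{Outlook}\label{sec:out}

We have not computed $\kappa^*(\mu)$, nor shown that it is positive for every $\mu<1$. In particular, the full set of means compatible with $\Var N(t)=t$ is not determined here, and $8/7$ is only a convenient bound. For $\kappa>0$ we have also left open whether an infinite mean is possible.

For $\kappa>0$, Theorem~\ref{thm3} separates densities that vanish at the origin from those that do not. It would be interesting to know which members of the second class, beyond those found here, share their covariance curve with another distribution. The exactness of \eqref{eq:pnt} for delayed processes, where $d_{x,y}$ need not vanish, is a further question.

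\end{document}
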